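# A tropical area law for value functions of $N$-body systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least-action value function of $N$ bodies that interact along the edges of a lattice and through a pair potential of strength $1/N$. The potentials are uniformly analytic and confining, and need not be convex. We approximate the value function by a *tropical tensor train*, a max-plus product of matrices that each depend on one body. For chains and for mean-field interactions, over a fixed horizon, a uniform absolute error $\varepsilon$ is reached with rank and computation time quasi-polynomial in $N/\varepsilon$. For lattice interactions alone we prove an area law: the rank across a cut is bounded in terms of the number of edges cut, independently of $N$. If the total potential grows quadratically away from its minimizer, uniformly in $N$, the bounds are also independent of the horizon. For such chains the rank is $\exp(O(\log^2(N/\varepsilon)))$, and the harmonic chain attains this order when $N$ and the horizon are large enough. Without quadratic growth, long horizons can force exponential rank. Finally, we exhibit identical oscillators whose value function has tropical rank $O(N)$ at unit accuracy, while every classical canonical, tensor-train or hierarchical approximation needs rank $\exp(\Omega(N^{1/4}))$.

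## I. INTRODUCTION

### A. Motivation and Context

Dynamic programming yields globally optimal controls, provided that the value function can be stored. For $N$ bodies in $\mathbb R^d$, this function has $Nd$ variables, and it generally has kinks when the problem is nonconvex. Max-plus methods [2]–[4] accommodate kinks by taking suprema of basis functions. With quadratic basis functions of a common curvature, however, they generally need on the order of $\varepsilon^{-Nd/2}$ terms [5].

Akian, Gaubert, Liu and Qi [1] proposed to exploit the product structure of the state by using suprema of additively separable functions, which they call tropical tensors. Their algorithm produces increasing lower bounds. Under concavity assumptions, these become exact along one optimal trajectory. Their work leaves two basic questions open:

1. Does a nonconvex $N$-body value function have a tropical representation of moderate size on the whole state space, and can it be computed?
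2. Can tropical tensors achieve something that classical tensors cannot?

Classical tensor trains [6] have been applied to Hamilton–Jacobi equations in [7], [8]. Rank bounds for linear-quadratic problems are given in [7], and separable approximations are obtained in [9] under an assumption of decaying sensitivity. In quantum mechanics, the efficiency of tensor trains is explained by Hastings' area law for gapped chains [10] and by the algorithm of [11]. See [12] for recent work on linear nearest-neighbor equations. We seek a counterpart of this theory for the Lax–Oleinik semigroup.

Eliminating variables along a graph is the principle of nonserial dynamic programming [13] and of tropical tensor networks [14]. It gives approximation schemes whose cost is exponential in the width of the graph [15]. For a control problem discretized in time, that width grows with the number of time steps. We instead eliminate whole trajectories, one body at a time, as in the transverse contraction of [16]. The main task is to show that each body has few possible optimal paths, uniformly in $N$ and, under a gap condition, in the horizon.

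### B. Contribution

We assume throughout that the potentials are uniformly analytic and confining, and that the terminal cost is separable and Lipschitz (Assumption II.1). The horizon is $T\ge1$. The error $\varepsilon\le1$ is absolute, although the action is typically of order $N$.

We first treat lattice interactions alone. If a set of bodies has $b$ boundary edges, the logarithm of the tropical rank across its boundary is $O(bT\log^2(bT/\varepsilon))$. Under a gap condition on the potential (Assumption II.2), the horizon disappears from this bound (Theorem IV.1).

We then add the mean-field interaction and give an algorithm that computes a tropical tensor train (Theorem IV.2). When at most $b$ edges cross each cut of the numbering, the rank and the cost are at most
$$\exp\big(CT[(b+1)L^2+L^{d+2}]\big),\qquad L=2+\log(NT/\varepsilon).$$
This covers the softened Coulomb interaction of [1], with either sign, in the mean-field scaling. The gap condition again removes the horizon. For gapped chains without mean-field interaction, the rank is $\exp(O(\log^2(N/\varepsilon)))$.

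Three examples delimit these results. The harmonic chain shows that the last bound is optimal, and that the format of [1] can need exponential rank where trains do not (Theorem V.1). A second chain shows that the gap condition cannot simply be dropped (Theorem V.2). The third example answers the second question above. For large even $N$ and $1/N\le\varepsilon\le1$, its tropical rank is $O(N/\varepsilon)$, while its classical rank across every balanced cut is at least $\exp(c(N/\varepsilon)^{1/4})$ (Theorem V.3).

Section II fixes the formats and the assumptions. Section III studies optimal trajectories. Section IV contains the area law and the algorithm, and Section V contains the examples.

## II. PRELIMINARIES

### A. Tropical tensor formats

Let $K=[-R,R]^d$ and $F:K^N\to\mathbb R$. A *lower $\varepsilon$-approximation* of $F$ is a function $G$ with $F-\varepsilon\le G\le F$ on $K^N$. We consider three formats, whose factors are arbitrary functions with values in $\mathbb R\cup\{-\infty\}$.

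The *tropical tensor rank* $r^{\rm CP}_\varepsilon(F)$, which corresponds to the format of [1], is the least $r$ for which some lower $\varepsilon$-approximation has the form
$$G(x)=\max_{\sigma\le r}\ \sum_{i=1}^N g_i^\sigma(x_i).$$

The *cut rank* $r_\varepsilon(F;A)$ of a set $A$ of bodies is defined in the same way from
$$G(x)=\max_{\sigma\le r}\ \big(f_\sigma(x_A)+g_\sigma(x_{A^c})\big).$$

The *train rank* $r^{\rm TT}_\varepsilon(F)$ is defined from
$$G(x)=\max_{\sigma_1,\dots,\sigma_{N-1}\le r}\ \sum_{k=1}^N G_k(x_k)[\sigma_{k-1},\sigma_k],\qquad \sigma_0=\sigma_N=1. \tag{1}$$
This is a max-plus product of $N$ matrices, called cores. Given their entries, it is evaluated in $O(Nr^2)$ operations.

All cut ranks and the train rank are at most $r^{\rm CP}_\varepsilon(F)$. Moreover $r_\varepsilon(F;\{1,\dots,k\})\le r^{\rm TT}_\varepsilon(F)$.

### B. The $N$-body problem

The bodies $1,\dots,N$ are attached to distinct sites of $\mathbb Z^D$. Let $\mathcal E$ be a set of pairs of bodies at neighboring sites. A *chain* is a system with $D=1$, numbered from left to right. The total potential is
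$$U(x)=\sum_iV_i(x_i)+\sum_{ij\in\mathcal E}W_{ij}(x_i,x_j)+\frac1N\sum_{i<j}w(x_i,x_j),$$
with $w$ symmetric. For $T\ge1$, the action and the value function are
$$\mathcal J(\xi)=\int_0^T\Big(\tfrac12|\dot\xi|^2+U(\xi)\Big)dt+\sum_i\Phi_i(\xi_i(T)),\qquad v(x)=-\inf_{\xi(0)=x}\mathcal J(\xi).$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum modulus of the coordinates. Let $K_\rho$ be the set of points of $\mathbb C^d$ within $\|\cdot\|$-distance $\rho$ of $K$.

**Assumption II.1.** The data are continuous, and there are $\rho,M>0$ such that:

(i) each $V_i$ extends holomorphically to $K_{3\rho}$, each $W_{ij}$ and $w$ extend holomorphically to $K_{3\rho}^2$, and these extensions are bounded by $M$;

(ii) each $\Phi_i$ is $M$-Lipschitz on $K_\rho\cap\mathbb R^d$;

(iii) there is a $1$-Lipschitz retraction $\Pi:\mathbb R^d\to K$ such that applying $\Pi$ to all the bodies increases neither $U$ nor $\sum_i\Phi_i$.

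Some of our results also use the following condition, which plays the role of a spectral gap.

**Assumption II.2 (gap).** There are $\lambda>0$ and an interior point $x^*$ of $K^N$ such that $U(x)\ge U(x^*)+\lambda|x-x^*|^2$ on $K^N$.

The letters $c,C$ denote positive constants that depend only on $d,D,R,\rho,M$, and on $\lambda$ when the gap is assumed. They never depend on $N$, $T$ or $\varepsilon$.

**Remark II.1.** A harmonic trap, a terminal cost $k|x_i|^2$ with $k\ge0$, and a softened Coulomb potential $w$ of either sign satisfy Assumption II.1. Take $\Pi$ to be the projection on $K$, with $R$ so large that the trap force dominates outside $K$. Scalar bodies with potentials $x^2/2+a(1-\cos x)$, $a\ge0$, coupled by springs and with the same terminal cost, satisfy both assumptions. Their total potential is nonconvex when $a>1$.

## III. OPTIMAL TRAJECTORIES, UNIFORMLY IN $N$

By Assumption II.1(iii), for $x\in K^N$ the infimum of $\mathcal J$ can be taken over paths in $K^N$, where it is attained by the direct method. We call these minimizers *optimal trajectories*. Let $\Gamma_i$ be the set of their $i$-th components, as $x$ ranges over $K^N$.

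An optimal trajectory is also an unconstrained minimizer, so $\ddot\xi=\nabla U(\xi)$. By Cauchy's estimates, $\|\nabla U\|\le C$ on $K_{2\rho}^N$, and the absolute row sums of $\nabla^2U$ are at most $C$ there. Since $\xi$ is bounded and $T\ge1$, it follows that
$$\|\dot\xi(t)\|+\|\ddot\xi(t)\|\le C. \tag{2}$$

### A. A turnpike estimate for every body

Set $\theta(t)=\min(t,T-t)$. The next result is an exponential turnpike estimate, in the sense of [19], with constants independent of $N$. A bound on the total action is of order $N$ and does not suffice for this. We localize it and use Widman's hole-filling argument [20].

**Proposition III.1.** *Under Assumptions II.1 and II.2, every optimal trajectory satisfies*
$$\|\xi(t)-x^*\|+\|\dot\xi(t)\|\le Ce^{-c\theta(t)}.$$

*Proof.* Use the variable $y=\xi-x^*$, and normalize $U$ to vanish at $y=0$. For a set $A$ of bodies, let $y^A$ be $y$ with the components outside $A$ set to zero. Then
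$$\lambda|y^A|^2\le U(y^A)\le C|y^A|^2.$$
Put $\kappa_{jk}=\mathbf 1_{jk\in\mathcal E}+1/N$. The quantity $U(y)-U(y^A)-U(y^{A^c})$ is a sum of mixed second differences of the pair terms that cross the cut. Its modulus is therefore at most $CB_A(y)$, where
$$B_A(y)=\sum_{j\in A,\,k\notin A}\kappa_{jk}|y_j||y_k|.$$

Fix $t$ and $s\ge1$ with $s+1\le\theta(t)$, and let $I_s=[t-s,t+s]$. Let $\chi$ equal $0$ on $I_s$ and $1$ outside $I_{s+1}$, and be affine in between. Comparing $y$ with $\chi y^A+y^{A^c}$ gives
$$\int_{I_s}\big(|y^A|^2+|\dot y^A|^2\big)\le C_0\int_{I_{s+1}\setminus I_s}\big(|y^A|^2+|\dot y^A|^2\big)+C_0\int_{I_{s+1}}B_A(y). \tag{3}$$

Fix a body $i$. For $a,\beta>0$, use the lattice distance to define
$$\omega_j^0=e^{-a\,{\rm dist}(i,j)},\qquad \omega_j=\omega_j^0+\beta/N.$$
The sum $\sum_j\omega^0_j$ is bounded by a number $\Omega$ that depends only on $a$ and $D$. For the level sets $A_\mu=\{j:\omega_j>\mu\}$ we have
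$$\int_0^\infty B_{A_\mu}(y)\,d\mu=\sum_{j<k}\kappa_{jk}|\omega_j-\omega_k||y_j||y_k|.$$
On an edge, $|\omega_j-\omega_k|\le(e^a-1)\min(\omega_j,\omega_k)$, so the edges contribute at most $D(e^a-1)\sum_j\omega_j|y_j|^2$. By Cauchy–Schwarz, the terms in $1/N$ contribute at most
$$\Big(\sum_j\omega_j^0|y_j|\Big)\Big(\frac1N\sum_k|y_k|\Big)\le(\Omega/\beta)^{1/2}\sum_j\omega_j|y_j|^2.$$
Choose $a$ small and then $\beta$ large, so that $D(e^a-1)+(\Omega/\beta)^{1/2}\le1/(2C_0)$.

Let $f(s)=\int_{I_s}\sum_j\omega_j(|y_j|^2+|\dot y_j|^2)$. Integrating (3) over the level sets yields
$$f(s)\le C_0\big(f(s+1)-f(s)\big)+\tfrac12f(s+1),\quad\text{that is,}\quad f(s)\le\frac{C_0+1/2}{C_0+1}f(s+1).$$
By (2), $f(s)\le Cs$. Iterating, we obtain $f(1)\le Ce^{-c\theta(t)}$ when $\theta(t)\ge2$. Now $\omega_i\ge1$, and $|y_i|^2+|\dot y_i|^2$ is bounded and Lipschitz in time by (2). Its value at $t$ is thus at most $Cf(1)^{1/2}$. When $\theta(t)<2$, the claim follows from (2). ∎

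### B. Dictionaries of paths

**Proposition III.2.** *Under Assumption II.1, there is a partition of $[0,T]$ into at most $CT$ intervals with the following property. On each interval, parametrized affinely by $s\in[-1,1]$, every path of every $\Gamma_i$ has an expansion*
$$\sum_{k\ge0}c_ks^k,\qquad c_0\in K,\qquad \|c_k\|\le\rho\,4^{-k}\quad(k\ge1). \tag{4}$$
*If Assumption II.2 also holds, the partition can be chosen so that, for every $u\ge0$, at most $C\log(2+u)$ intervals meet $\{\theta\le u\}$.*

*Proof.* Apply the Cauchy existence theorem to $\ddot\xi=\nabla U(\xi)$, in complex time and in the norm $\|\cdot\|$. By (2), $\xi$ extends holomorphically to a disc of radius $c$ around each $t\in[0,T]$, and stays within $\rho$ of $\xi(t)$ there. On intervals of length at most $c/2$, Cauchy's estimates give (4).

Under the gap condition, $\nabla U(x^*)=0$. By Gronwall's lemma along rays and Proposition III.1, the continuation satisfies
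$$\|\xi(z)-x^*\|+\|\dot\xi(z)\|\le Ce^{-c\theta(t)+C|z-t|}$$
as long as the right-hand side is at most $\rho/2$. The radius can therefore be taken to be $c(1+\theta(t))$. Cut $[0,T/2]$ at the points $(1+c/2)^k-1$, and cut $[T/2,T]$ symmetrically. ∎

We now use the standard discretization of analytic functions [18]. For $\eta\le1/2$, truncate (4) at a degree $m=O(\log(1/\eta))$ for which the tail is at most $\eta/2$. Round the coefficients towards zero on the grid of mesh $\eta/(2m+2)$. This preserves the constraints in (4).

Let $\mathcal D(\eta)$ be the set of all functions that are such a rounded polynomial on each interval. They may jump between intervals. They take values in $K_\rho$ and have total variation at most $CT$. Every path of $\Gamma_i$ is uniformly within $\eta$ of an element of $\mathcal D(\eta)$, and
$$\text{there are at most }\exp\big(C\log^2(1/\eta)\big)\text{ choices on each interval.} \tag{5}$$

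For gapped chains, the whole path can be described as cheaply as a single interval.

**Proposition III.3.** *For a chain with $w=0$ satisfying Assumptions II.1 and II.2, and for $\eta\le1/2$, each $\Gamma_i$ is covered by $\exp(C\log^2(1/\eta))$ sets of uniform diameter at most $\eta$.*

*Proof.* We have $\nabla^2U(x^*)\succeq2\lambda I$, and $\nabla^2U$ is $C$-Lipschitz from $\|\cdot\|$ to the operator norm. Hence $\nabla^2U\succeq\lambda I$ on a ball $\|x-x^*\|\le c$. By Proposition III.1, all optimal trajectories lie in this ball on $[t_0,T-t_0]$, for some $t_0\le C$.

On that interval, the difference $\zeta$ of two optimal trajectories solves $\ddot\zeta=Q(t)\zeta$, where $Q(t)\succeq\lambda I$ is bounded and block tridiagonal. Put $u_j=e^{-a|j-i|}\zeta_j$. For a small constant $a$,
$$\frac{d^2}{dt^2}\frac{|u|^2}2\ \ge\ u\cdot\ddot u\ \ge\ (\lambda-Ca)|u|^2\ \ge\ 0.$$
Thus $|\zeta_i(t)|\le\max(|u(t_0)|,|u(T-t_0)|)$.

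On $[t_0,T-t_0]$, the path $\xi_i$ is therefore determined within $\eta$ by the positions of the $C\log(1/\eta)$ nearest bodies at the two endpoints, known to precision $c\eta$. This leaves $\exp(C\log^2(1/\eta))$ possibilities. The remaining times $\{\theta\le t_0\}$ meet at most $C$ intervals of the partition, to which (5) applies. ∎

## IV. THE AREA LAW AND A SWEEPING ALGORITHM

### A. The rank across one cut

**Theorem IV.1 (area law).** *Suppose that Assumption II.1 holds and $w=0$. Let $T\ge1$, let $0<\varepsilon\le1$, and let $A$ be a set of bodies joined to its complement by $b\ge1$ edges. Then*
$$\log r_\varepsilon(v;A)\le C\,b\,T\,\big(2+\log(bT/\varepsilon)\big)^2 .$$
*If Assumption II.2 also holds and $\Lambda=2+\log(b/\varepsilon)$, then for all $N$ and all $T\ge1$,*
$$\log r_\varepsilon(v;A)\le C\,b\,\Lambda^2\log\Lambda .$$
*For a chain, the factor $\log\Lambda$ can be omitted.*

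*Proof.* Let $\eta=c\varepsilon/b$. We first build a finite set $\mathcal N_i$ of $K_\rho$-valued functions that approximates $\Gamma_i$ within $\eta$ in $L^1(0,T)$.

In general, take $\mathcal N_i=\mathcal D(c\eta/T)$. Under the gap condition, Proposition III.1 gives $u\le C\Lambda$ such that $\int_{\theta>u}|\xi_i-x_i^*|\le\eta/2$. We then use the constant $x_i^*$ on $\{\theta>u\}$, and a uniform approximation of precision $c\eta/\Lambda$ on $\{\theta\le u\}$. By (5) and Propositions III.2 and III.3, in each case $b\log|\mathcal N_i|$ is at most the announced bound.

Let $B$ be the set of bodies of $A$ that have a neighbor outside $A$, so that $|B|\le b$. For $\gamma\in\prod_{i\in B}\mathcal N_i$, define two functions.

- $-f_\gamma(x_A)$ is the infimum of the action of the subsystem $A$, over paths in $K^A$ issued from $x_A$ such that $\xi_i$ is within $\eta$ of $\gamma_i$ in $L^1$ for all $i\in B$.
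- $-g_\gamma(x_{A^c})$ is the infimum, over paths in $K^{A^c}$ issued from $x_{A^c}$, of the action of the subsystem $A^c$ plus the terms $\int W_{ij}(\gamma_i,\xi_j)$ of the crossing edges.

Replacing $\gamma_i$ by $\xi_i$ in the crossing terms changes their sum by at most $Cb\eta\le\varepsilon/2$. Hence $f_\gamma+g_\gamma\le v+\varepsilon/2$ for every $\gamma$. Choosing $\gamma$ close to an optimal trajectory issued from $x$ gives $f_\gamma+g_\gamma\ge v-\varepsilon/2$ at $x$. So $\max_\gamma(f_\gamma+g_\gamma)-\varepsilon/2$ is a lower $\varepsilon$-approximation. ∎

### B. The sweeping procedure

To obtain a train, the cuts must be treated consistently. We now also allow $w\neq0$, in which case all pairs of bodies interact.

Take a time step $h\le1/2$ with $T/h$ an integer. Set $t_n=nh$ for $1\le n\le T/h$, and $\eta=h^2$. Let $\mathcal D_i\subset\mathcal D(\eta)$ approximate $\Gamma_i$ uniformly within $2\eta$. One may always take $\mathcal D_i=\mathcal D(\eta)$. With $W_{ij}=0$ outside $\mathcal E$, define
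$$e_i(x_i,\gamma)=\frac{|\gamma(t_1)-x_i|^2}{2h}+\sum_{n\ge2}\frac{|\gamma(t_n)-\gamma(t_{n-1})|^2}{2h}+h\sum_nV_i(\gamma(t_n))+\Phi_i(\gamma(T)),$$
$$e_{ij}(\gamma,\gamma')=h\sum_n\Big(W_{ij}+\frac wN\Big)\big(\gamma(t_n),\gamma'(t_n)\big).$$
For $\gamma\in\prod_i\mathcal D_i$, let
$$S(x,\gamma)=\sum_ie_i(x_i,\gamma_i)+\sum_{i<j}e_{ij}(\gamma_i,\gamma_j).$$

**Proposition IV.1.** *Suppose that Assumption II.1 holds, and let $x\in K^N$. The polygonal path through $x,\gamma(t_1),\dots,\gamma(T)$ has action at most $S(x,\gamma)+CNTh$. Moreover,*
$$\Big|v(x)+\min_\gamma S(x,\gamma)\Big|\le CNTh.$$

*Proof.* The kinetic and terminal terms of the polygonal path are those of $S$. Since $U$ is $C$-Lipschitz in each body, the potential terms differ by at most $Ch$ times the sum of the lengths of the $N$ polygons. Each length is at most $CT$. This proves the first claim, and hence $-v\le\min S+CNTh$.

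Conversely, sample an optimal trajectory at the times $t_n$. The discrete kinetic term does not exceed the continuous one, by Jensen's inequality. The Riemann sum of the potential has error at most $CNTh$, by (2). Replacing the samples by those of a dictionary path changes the positions by $O(h^2)$ and the bounded difference quotients by $O(h)$. This costs at most $CNTh$ more. ∎

Call $\alpha\in\mathcal D_1\times\dots\times\mathcal D_k$ a *prefix*. We compare prefixes only through their effect on the remaining bodies:
$$d_k(\alpha,\alpha')=\sum_{j>k}\ \max_{\gamma\in\mathcal D_j}\ \Big|\sum_{i\le k}\big(e_{ij}(\alpha_i,\gamma)-e_{ij}(\alpha'_i,\gamma)\big)\Big| .$$
The algorithm keeps one representative of each group of close prefixes. This is the state-trimming device of [17], applied to collections of paths.

> **Algorithm 1.** *Input:* dictionaries $\mathcal D_i$ and a threshold $\delta>0$.
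>
> Set $\mathcal S_0=\{\emptyset\}$. For $k=1,\dots,N$:
>
> 1. Select greedily a maximal subset $\mathcal S_k$ of $\mathcal S_{k-1}\times\mathcal D_k$ whose points are at mutual $d_k$-distance greater than $\delta$.
> 2. Assign to each $(\alpha,\gamma)\in\mathcal S_{k-1}\times\mathcal D_k$ a point $\pi_k(\alpha,\gamma)\in\mathcal S_k$ at distance at most $\delta$.
> 3. For $\alpha\in\mathcal S_{k-1}$ and $\alpha'\in\mathcal S_k$, set
> $$G_k(x_k)[\alpha,\alpha']=\max_{\gamma:\ \pi_k(\alpha,\gamma)=\alpha'}\Big(-e_k(x_k,\gamma)-\sum_{i<k}e_{ik}(\alpha_i,\gamma)\Big).$$

Since $d_N=0$, the set $\mathcal S_N$ is a singleton, and the output is a train $G$ of the form (1). Each entry of a core is a finite maximum of concave quadratic functions of one body, or $-\infty$. The next result shows that the trimming errors only add up.

**Proposition IV.2.** *One has $G(x)=-\min_\gamma\widetilde S(x,\gamma)$, where $|\widetilde S-S|\le N\delta$.*

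*Proof.* Each $\gamma$ defines a run $\alpha^k=\pi_k(\alpha^{k-1},\gamma_k)$. The formula holds with
$$\widetilde S(x,\gamma)=\sum_k\Big(e_k(x_k,\gamma_k)+\sum_{i<k}e_{ik}(\alpha_i^{k-1},\gamma_k)\Big).$$
For this $\gamma$, let $F_k(\alpha)=\sum_{i\le k<j}e_{ij}(\alpha_i,\gamma_j)$, so that $F_0=F_N=0$. Then
$$F_k(\alpha^{k-1},\gamma_k)-F_{k-1}(\alpha^{k-1})=\sum_{j>k}e_{kj}(\gamma_k,\gamma_j)-\sum_{i<k}e_{ik}(\alpha^{k-1}_i,\gamma_k).$$
The right-hand sides sum to $S-\widetilde S$. The left-hand sides telescope up to an error $N\delta$, because $|F_k(\alpha^{k-1},\gamma_k)-F_k(\alpha^k)|\le\delta$. ∎

### C. Rank and complexity

Let $b$ now denote the largest number of edges of $\mathcal E$ that leave a set $\{1,\dots,k\}$. Thus $b\le1$ for a chain, and $b=0$ for a purely mean-field system. Define
$$P(L)=(b+1)L^2+L^{d+2},$$
where the last term is omitted if $w=0$. We count arithmetic operations, comparisons and evaluations of the data. The constants in the assumptions, and $U(x^*)$ in part (ii) below, are taken as known.

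**Theorem IV.2.** *Suppose that Assumption II.1 holds. Let $T\ge1$ and $0<\varepsilon\le1$.*

*(i) Let $L=2+\log(NT/\varepsilon)$. One can compute a tropical tensor train $\widehat v$ with $v-\varepsilon\le\widehat v\le v$ on $K^N$, whose rank and computation time are at most $\exp(CT\,P(L))$. Within the same time bound, evaluating $\widehat v$ at any $x\in K^N$ yields a path issued from $x$ whose action is within $\varepsilon$ of the global minimum.*

*(ii) Suppose that Assumption II.2 also holds, and let $L=2+\log(N/\varepsilon)$. For every $T\ge1$, a train with $v-\varepsilon\le\widehat v\le v$ can be computed with rank and time at most $\exp(C\,P(L)\log L)$.*

*(iii) For a chain with $w=0$ satisfying Assumption II.2, and for every $T\ge1$,*
$$r^{\rm TT}_\varepsilon(v)\le\exp\big(C(2+\log(N/\varepsilon))^2\big).$$

*Proof.* (i) Take $h$ of order $\varepsilon/(NT)$, so that the errors in Proposition IV.1 are at most $\varepsilon/4$. Take $\delta=\varepsilon/(4N)$ and $\mathcal D_i=\mathcal D(\eta)$. By Propositions IV.1 and IV.2, $\widehat v=G-\varepsilon/2$ is a lower $\varepsilon$-approximation. Backtracking through (1) gives a minimizer $\gamma$ of $\widetilde S(x,\cdot)$. Its polygonal path has action at most $-\widehat v(x)\le-v(x)+\varepsilon$.

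It remains to bound $|\mathcal S_k|$. Let $\tau\le CT$ be the number of intervals in Proposition III.2. By (5), $\log|\mathcal D_i|\le C\tau L^2$. To a prefix $\alpha$, associate the field
$$\varphi_\alpha(t,z)=\frac1N\sum_{i\le k}w(\alpha_i(t),z),\qquad t\in[0,T],\quad z\in K_\rho\cap\mathbb R^d .$$
Two prefixes are at distance at most $\delta$ if both of the following hold:

- they agree on the at most $b$ bodies that have a neighbor beyond $k$;
- their fields differ uniformly by at most $\delta/(NT)$.

Cover the range of $z$ by $C$ cubes of half-side $\rho/2$ centered in it. Rescale the product of a time interval and a cube to $[-1,1]^{d+1}$. By (4), $\alpha_i(s)\in K_\rho$ for complex $|s|\le2$. So $\varphi_\alpha$ is holomorphic and bounded by $M$ on the polydisc of radius $2$, and its Taylor coefficients of degree $m$ are at most $M2^{-m}$.

To the required precision, the field is thus determined on each product by $O(L^{d+1})$ coefficients with $O(L)$ bits each. Consequently
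$$\log|\mathcal S_k|\le b\max_i\log|\mathcal D_i|+C\tau L^{d+2}, \tag{6}$$
and the last term is absent if $w=0$. The cost of Algorithm 1 is polynomial in $N$, $T/h$, $\max_i|\mathcal D_i|$ and $\max_k|\mathcal S_k|$. Rank and cost are therefore at most $\exp(C\tau P(L))$.

(ii) Normalize $U(x^*)=0$, so that $U\ge0$ on $K^N$. We first show that long horizons are interchangeable. Let $T,T'\ge2u+2$, and take an optimal trajectory for the horizon $T$. Keep its first and last pieces of duration $u$. Connect them to $x^*$ by affine pieces of duration $1$, and rest at $x^*$ so that the total duration is $T'$.

The discarded part has nonnegative action. By Proposition III.1, the new pieces cost at most $CNe^{-cu}$. By symmetry, the value functions for $T$ and $T'$ differ by at most $CNe^{-cu}$, which is at most $\varepsilon/4$ for $u=CL$.

It therefore suffices to apply (i) with accuracy $\varepsilon/2$ and horizon $\min(T,2u+2)$, and to subtract $\varepsilon/4$. For this horizon, Proposition III.2 gives $\tau\le C\log L$.

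(iii) After the same reduction, Proposition III.3 allows us to choose $\mathcal D_i\subset\mathcal D(\eta)$ with $\log|\mathcal D_i|\le CL^2$. We conclude by (6). ∎

**Remark IV.1.** For the planar softened Coulomb system of Remark II.1, the cost is $\exp(CT\log^4(NT/\varepsilon))$ when $NT/\varepsilon$ is large. Uniformity in $N$ uses the factor $1/N$ in front of $w$. It is not claimed for the scaling of the experiments in [1], where the coupling constant is fixed. The dictionaries are large, so Theorem IV.2 is a complexity guarantee and does not establish practical efficiency.

## V. EXAMPLES AND LOWER BOUNDS

In this section, $c$ and $C$ are absolute constants.

### A. The harmonic chain

Take $d=1$, $K=[-1,1]$, $w=0$, $\Phi_i=0$, and
$$U(x)=\tfrac12\sum_ix_i^2+\tfrac12\sum_{i<N}(x_i-x_{i+1})^2=:\tfrac12x^\top Qx .$$
Both assumptions hold, and $v(x)=-\frac12x^\top\sqrt Q\tanh(T\sqrt Q)\,x$.

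**Theorem V.1.** *Let $0<\varepsilon\le1$ and $L=2+\log(N/\varepsilon)$. If $N\ge CL$ and $T\ge CL$, then*
$$\log r^{\rm TT}_\varepsilon(v)\ge cL^2 .$$
*Moreover, some set $A$ with $b\ge cN/L$ boundary edges satisfies $\log r_\varepsilon(v;A)\ge cbL^2$. In particular, $r_\varepsilon^{\rm CP}(v)\ge(N/\varepsilon)^{cN}$.*

*Proof.* *Step 1: the coupling across a cut.* Let $Q_\infty$ be the same operator on $\mathbb Z$. Its resolvent $(Q_\infty+s^2)^{-1}$ has entries $q^{|i-j|}/(q^{-1}-q)$, where $q\in(0,1)$ solves $q+q^{-1}=3+s^2$. From
$$\sqrt a=\frac2\pi\int_0^\infty\Big(1-\frac{s^2}{a+s^2}\Big)ds,$$
the entries of $-\sqrt{Q_\infty}$ at distance $k\ge1$ from the diagonal are
$$h_k=\frac2\pi\int_0^\infty\frac{s^2q^k}{q^{-1}-q}\,ds .$$
Let $H=(h_{i+j+1})_{0\le i,j<n}$. Changing the variable to $q$, we get
$$z^\top Hz\ \ge\ c\int_{1/8}^{1/4}\Big(\sum_{i<n}z_iq^i\Big)^2dq\ \ge\ e^{-C_0n}|z|^2. \tag{7}$$
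The last step follows by expanding in the orthonormal Legendre polynomials of $[1/8,1/4]$, whose coefficients grow at most exponentially with the degree.

*Step 2: test configurations.* Our hypotheses force $L$ to be large. Put $n=\lfloor L/(4C_0)\rfloor$, $\ell=\lceil C_1L\rceil$ and $b=\lfloor N/\ell\rfloor-1$, with $C_1$ large. Then $bn\ge cN$. Cut the chain after each site $k\ell$, $1\le k\le b$. For $z_k,z_k'\in[-1,1]^n$, set
$$x_{k\ell-i}=z_{k,i},\qquad x_{k\ell+1+i}=z'_{k,i}\qquad(0\le i<n),$$
and set all other coordinates to zero.

Both $Q$ and $Q_\infty$ are tridiagonal with spectrum in $[1,5]$, where polynomials approximate the square root at an exponential rate. As in [24], it follows that $|(\sqrt Q)_{ij}|\le Ce^{-c|i-j|}$. It also follows that the entries of $\sqrt Q$ and $\sqrt{Q_\infty}$ differ by at most $Ce^{-cm}$ at distance $m$ from the ends. Removing the factor $\tanh$ changes $v$ by at most $CNe^{-2T}$. For $C_1$ and $C$ large, we obtain functions $\phi_k,\phi'_k$ such that
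$$\Big|v(x)-\sum_k\big(\phi_k(z_k)+\phi_k'(z_k')+z_k^\top Hz_k'\big)\Big|\le\varepsilon . \tag{8}$$

*Step 3: resampling.* A ball of radius $\delta\sqrt p$ in $\mathbb R^p$ has volume at most $(6\delta)^p$. For $\delta=(2r)^{-1/p}/3$, any $r$ such balls cover at most half of $[-1,1]^p$. Hence, if $Z$ is uniform on a sufficiently fine finite grid of this cube, every random vector $m$ with at most $r$ values satisfies
$$\mathbb E|Z-m|^2\ge\tfrac1{20}\,p\,(2r)^{-2/p}. \tag{9}$$

Let $X$ be the test configuration with $z_k=z_k'=Z_k$, where the $Z_k$ are independent and uniform on such a grid. Let $G$ be a lower $\varepsilon$-approximation of the form (1). Fix a maximizing index sequence for each value of $X$, and let $\sigma_k$ now denote its index at the $k$-th cut.

Each segment between cuts gives a random triple, made of its left index, its coordinates and its right index. Glue the laws of these triples into a Markov chain, and call the resulting configuration $X'$. The expected contribution of each segment to (1) is unchanged, so
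$$\mathbb Ev(X')\ge\mathbb EG(X')\ge\mathbb EG(X)\ge\mathbb Ev(X)-\varepsilon .$$
In $X'$, the two blocks at the $k$-th cut are independent given the index there. Both have conditional mean $m_k=\mathbb E[Z_k\mid\sigma_k]$. By (8),
$$\sum_k\mathbb E\,(Z_k-m_k)^\top H(Z_k-m_k)\le3\varepsilon . \tag{10}$$
Apply (7), and (9) with $p=n$. This gives $bn\,e^{-L/4}(2r)^{-2/n}\le60\varepsilon$. Thus $(2r)^{2/n}\ge e^{L/2}$, which proves the first claim.

For the second, let $A$ be the union of alternate segments. Let $G$ have cut rank $r$, with maximizing index $\sigma$. Resample $X_A$ and $X_{A^c}$ independently given $\sigma$. Then (10) holds with $m_k=\mathbb E[Z_k\mid\sigma]$. The whole vector $(m_k)_k$ now takes at most $r$ values, so (9) applies with $p=bn$. We get $(2r)^{2/(bn)}\ge e^{L/2}$, which proves the remaining claims. ∎

For gapped chains, the bounds of Theorems IV.1 and IV.2(iii) are thus optimal up to the constant in the exponent.

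### B. A chain without a gap

When the minimizers of $U$ are degenerate, the system can move slowly among them at little cost. One edge can then carry a long message.

**Theorem V.2.** *For every even $N$ there is a chain with $d=4$ and $w=0$, satisfying Assumption II.1 with absolute constants, such that*
$$r_\varepsilon^{\rm TT}(v)\ge r_\varepsilon(v;\{1,\dots,N/2\})\ge2^{N/2}$$
*whenever $T\ge CN^6$ and $\varepsilon\le cN^{-5}$.*

*Proof.* Let $n=N/2$, $h=1/(8n)$, and $c_j=c_{j+n}=(4j-2)h$ for $1\le j\le n$. Denote by $p_i,q_i,a_i,s_i$ the sines of the four coordinates of $x_i$. Set
$$U=\sum_{i<N}\big[(p_i-p_{i+1})^2+(q_i-q_{i+1})^2\big]+\sum_i\Big[(a_i^2-1)^2+\big(a_iq_i+(p_i-c_i)^2-h^2-s_i^2\big)^2\Big].$$
Let $\Phi_1=|p_1-\frac12|$, and let the other terminal costs vanish. Assumption II.1 holds with $R=\pi/2$ and with $\Pi=\arcsin\circ\sin$ in each coordinate.

For $\alpha,\beta\in\{-1,1\}^n$, let $x^{\alpha\beta}\in K^N$ be the state with
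$$p_i=q_i=0,\qquad (a_i)_i=(\alpha,\beta),\qquad s_i=(c_i^2-h^2)^{1/2}.$$
Then $U(x^{\alpha\beta})=0$.

Suppose that $\alpha=\beta$. Keep the $a_i$ fixed, and let all $p_i$ equal $p=t/(2T)$. When $|p-c_j|\le2h$, let all $q_i$ equal $q=\alpha_jh(2h-|p-c_j|)$. Define $s_i>0$ by $s_i^2=a_iq+(p-c_i)^2-h^2$. Treating separately the cases $|p-c_i|\le2h$ and $|p-c_i|>2h$, we find
$$\tfrac15\big(h^2+(p-c_i)^2\big)\le s_i^2\le\tfrac12 .$$
So all coordinates have speed $O(1/T)$. The potential and the terminal cost vanish along this path, and hence $v(x^{\alpha\alpha})\ge-CN/T$.

Suppose now that $\alpha_j\ne\beta_j$, and consider any path issued from $x^{\alpha\beta}$. The potential is a sum of squares of functions with bounded gradients, and each body occurs in a bounded number of them. Hence $|\nabla U|\le C\sqrt U$, and
$$U(\xi(t))\le C\int_0^t\sqrt U\,|\dot\xi|\le C\mathcal J(\xi).$$
Assume that $\mathcal J(\xi)\le c_*N^{-5}$ with $c_*$ small. Then $U\le h^4/(16N)$ along the path, so no $a_i$ changes sign. Also $p_1(T)>\frac12-2h\ge c_j$, so $p_1=c_j$ at some time.

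At that time, $|p_i-c_j|\le\sqrt{NU}\le h^2/4$ for all $i$, and likewise $|q_j-q_{j+n}|\le h^2/4$. For $i\in\{j,j+n\}$,
$$a_iq_i\ge h^2-(p_i-c_j)^2-\sqrt U\ge h^2/2 .$$
Since $a_j$ and $a_{j+n}$ have opposite signs and modulus at most $1$, this forces $|q_j-q_{j+n}|\ge h^2$, a contradiction. Thus $v(x^{\alpha\beta})\le-c_*N^{-5}$.

We finish with the exchange argument behind fooling sets and $c$-monotonicity [25]. If one term $f_\sigma+g_\sigma$ of a lower $\varepsilon$-approximation attained the maximum at both $x^{\alpha\alpha}$ and $x^{\beta\beta}$, then
$$v(x^{\alpha\beta})+v(x^{\beta\alpha})\ge v(x^{\alpha\alpha})+v(x^{\beta\beta})-2\varepsilon .$$
For $\alpha\neq\beta$, this contradicts the two bounds above. At least $2^n$ terms are needed. ∎

### C. Tropical versus classical tensors

The last example consists of identical oscillators, each of which should end near one of two targets. It is a collective choice problem of the kind studied in [23]. Take $d=1$, $K=[-1,1]$, $T=1$, no edges, and
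$$V_i(x)=\tfrac12x^2,\qquad w(x,x')=\tfrac32(x-x')^2,\qquad\Phi_i(x)=\tfrac12(|x|-1)^2 .$$
Both assumptions hold.

We use the following consequence of Razborov's theorem [21]; see also [22]. Let ${\rm DISJ}_n$ be the matrix indexed by $\alpha,\beta\in\{0,1\}^n$ whose entry is $1$ if $\alpha$ and $\beta$ have disjoint supports, and $0$ otherwise. *Every real matrix that is entrywise within $1/3$ of ${\rm DISJ}_n$ has rank at least $2^{c\sqrt n}$.*

**Theorem V.3.** *Let $N\ge C$ be even, and let $1/N\le\varepsilon\le1$. Then $r_\varepsilon^{\rm CP}(v)\le CN/\varepsilon$. On the other hand, let $A$ be any set of bodies with $N/4\le|A|\le3N/4$. If real functions $f_\sigma,g_\sigma$ satisfy*
$$\Big|v(x)-\sum_{\sigma=1}^rf_\sigma(x_A)\,g_\sigma(x_{A^c})\Big|\le\varepsilon\quad\text{on }K^N,$$
*then $r\ge\exp\big(c(N/\varepsilon)^{1/4}\big)$.*

*Proof.* A bar denotes the mean over the bodies. The interaction equals $\frac32\sum_i(\xi_i-\bar\xi)^2$.

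*Step 1: the tropical bound.* Replace $\bar\xi$ in the interaction by a prescribed path $\mu$. This adds $\frac32N\int(\bar\xi-\mu)^2$ to the action and decouples the bodies. The resulting value function is therefore a separable lower bound of $v$.

Along an optimal trajectory, $\ddot{\bar\xi}=\bar\xi$, so $\bar\xi$ depends linearly on its two endpoints in $[-1,1]$. Let $\mu$ range over the solutions of this equation whose endpoints lie on a grid of mesh $c\sqrt{\varepsilon/N}$. This gives a lower $\varepsilon$-approximation with $CN/\varepsilon$ terms.

*Step 2: a formula for $v$.* Write $\Phi_i(x)=\min_{s_i=\pm1}\frac12(x-s_i)^2$. For fixed $s$, the problem is linear-quadratic. It splits into the mean, of frequency $1$, and the deviations from the mean, of frequency $2$. One oscillator of frequency $\omega$, with initial state $x$ and target $s$, has minimal action $\frac12a_\omega x^2-b_\omega xs+\frac12c_\omega s^2$, where
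$$b_\omega=\frac{\omega}{\omega\cosh\omega+\sinh\omega},\qquad c_\omega=\frac{\omega\coth\omega}{1+\omega\coth\omega}.$$
Here $b_2\approx0.179$ and $\nu:=(c_2-c_1)/b_2\approx0.597$. When $\bar x=0$, we obtain
$$v(x)=-\tfrac12a_2|x|^2-\tfrac12Nc_2+b_2\Psi(x),$$
where
$$\Psi(x)=\max_s\Big(\sum_ix_is_i+\frac{N\nu}2\bar s^2\Big)=\max_{m\in\mathbb R}\Big(\sum_i|x_i-m|-\frac{Nm^2}{2\nu}\Big). \tag{11}$$

*Step 3: encoding disjointness.* Put $k=\lceil3\sqrt{\varepsilon N}\rceil$, $n=\lfloor N/(8k)\rfloor$ and $h=4k\nu/N$. Then $n\ge c\sqrt{N/\varepsilon}$ and $nh<1$. Let $m_j=(2j-n-1)h$ for $1\le j\le n$.

To each $j$, assign $2k$ bodies of $A$ and $2k$ bodies of $A^c$. If $\alpha_j=0$, place the first group at $m_j$. If $\alpha_j=1$, split it equally between $m_j-h$ and $m_j+h$. Place the second group in the same way according to $\beta_j$. Split the unassigned bodies equally between $-1$ and $1$. Then $\bar x=0$, the block $x_A$ depends only on $\alpha$, and $x_{A^c}$ depends only on $\beta$.

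The function of $m$ in (11) is nonincreasing in $|m|$ for $|m|\ge nh$. Indeed, its slope is $N(nh-m)/\nu$ on $(nh,1)$ and $N(1-m/\nu)<0$ beyond $1$, and symmetrically for negative $m$. For $m=m_j+u$ with $|u|\le h$, it equals
$$\Psi_0+4k|u|-\frac{2k}hu^2+2k(\alpha_j+\beta_j)(h-|u|).$$
The constant $\Psi_0$ does not depend on $\alpha$ or $\beta$, and continuity at $|u|=h$ shows that it does not depend on $j$.

The maximum over $u$ exceeds $\Psi_0$ by $2kh$, $\frac52kh$ or $4kh$, according as $\alpha_j+\beta_j$ is $0$, $1$ or $2$. Consequently
$$\Psi=\Psi_0+kh\Big(4-\tfrac32\,{\rm DISJ}_n(\alpha,\beta)-\tfrac12\mathbf 1_{\alpha=0}\mathbf 1_{\beta=0}\Big).$$
The matrix of the values of $v$ is thus $-\frac32b_2kh\,{\rm DISJ}_n$ plus a matrix of rank at most $3$. Our choice of $k$ ensures that $\varepsilon\le\frac12b_2kh$. Hence ${\rm DISJ}_n$ is within $1/3$ of a matrix of rank at most $r+3$, and $r+3\ge2^{c\sqrt n}$. ∎

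**Remark V.1.** Every binary tree with $N\ge 2$ leaves has a subtree with between $N/3$ and $2N/3$ leaves. The lower bound therefore applies to classical hierarchical formats on any binary tree, to classical tensor trains in any order, and to canonical decompositions. In particular, Theorem IV.2 has no analogue for these formats.

**Remark V.2.** Two exponents are not settled here. Without a gap, Theorems V.2 and IV.2 place the worst-case logarithm of the rank of a chain between the orders $T^{1/6}$ and $T\log^2T$, when $N$ and $1/\varepsilon$ are polynomial in $T$. We also do not know whether the exponent $d+2$ for mean-field interactions is optimal.
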